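\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,bbm,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Rad}{\mathcal{R}_N}
\newcommand{\eps}{\varepsilon}
\def\IND{\mathbbm{1}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\def \proof {\noindent {\bf Proof.}\ \ }
\def \endproof {{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{Learning bounded subsets of $L_p$ for every $p>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

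\begin{abstract}
We consider prediction with the squared loss when the class and the target are bounded in $L_p$. Mendelson obtained a sample complexity estimate for $p>4$ and left the range $2<p\leq 4$ open. We prove a smaller estimate that holds for every $p>2$ with absolute constants, and show that it is minimax optimal. It has no multiplier term, and it is the same for convex and non-convex classes. The procedure consists of two trimmed least squares steps. It is not told $p$, the $L_p$ bound or the accuracy, and it tolerates corrupted data.
\end{abstract}

\section{Introduction}
Let $F$ be a class of real functions on a probability space $(\Omega,\mu)$, let $X$ have law $\mu$, and let $Y$ be a real random variable. A learner who knows $F$, but not the law of $Z=(X,Y)$, would like to predict $Y$ from $X$ nearly as well as
$$
f^* \in {\rm argmin}_{f \in F}\, \E (f(X)-Y)^2,
$$
which is assumed to exist. Denote the loss, the excess loss and the noise by
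$$
\ell_f=(f(X)-Y)^2, \qquad \cL_f=\ell_f-\ell_{f^*}, \qquad \xi=f^*(X)-Y.
$$

\begin{Definition}
Let $Z_i=(X_i,Y_i)$, $1\leq i\leq N$, be independent copies of $Z$. An \emph{$m$-corrupted sample} is any sequence $(\tilde Z_i)_{i=1}^N$ that differs from $(Z_i)_{i=1}^N$ in at most $m$ places; the usual setting is $m=0$. A \emph{procedure} turns the observed sequence into a function $\hat f$, and it is \emph{proper} if $\hat f$ always lies in $F$. The \emph{excess risk} $\E\cL_{\hat f}$ is the expectation over a fresh copy of $Z$, with $\hat f$ held fixed.
\end{Definition}

We ask how large $N$ has to be for the excess risk to be of order $\eps$ with probability $1-\delta$, if the triplet $(F,X,Y)$ is only assumed to satisfy, for some $2<p\leq\infty$,
\begin{equation} \label{eq:Lp}
\sup_{f\in F}\|f\|_{L_p}\leq M \quad {\rm and} \quad \|Y\|_{L_p}\leq M.
\end{equation}

Below, $c,c_0,c_1,\ldots$ are positive absolute constants, $a\lesssim b$ stands for $a\leq cb$, and $D$ is the unit ball of $L_2(\mu)$. Questions of measurability are ignored, as is customary. The variables $\sigma_i$ are independent uniform signs, independent of the sample, and $\xi_i=f^*(X_i)-Y_i$. For $r>0$ put $F_{f^*,r}=\{\lambda(f-f^*): f\in F,\ 0\leq\lambda\leq 1\}\cap rD$, and following \cite{MenLp}, define
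\begin{align*}
N_\Q(F,r,\kappa)&=\min\Big\{N: \E\sup_{v\in F_{f^*,r}}\Big|\frac1N\sum_{i=1}^N\sigma_iv(X_i)\Big|\leq\kappa r\Big\},\\
N_\M(F,r,\kappa)&=\min\Big\{N: \E\sup_{v\in F_{f^*,r}}\Big|\frac1N\sum_{i=1}^N\sigma_i\xi_iv(X_i)\Big|\leq\kappa r^2\Big\}.
\end{align*}
When $F$ is replaced by another class, $f^*$ is replaced by the risk minimizer in that class. Finally, let
$$
\Gamma=\left(\frac{M}{\sqrt\eps}\right)^{\frac{p}{p-2}},
$$
with the exponent equal to $1$ if $p=\infty$.

For $p=\infty$ and a convex class, the classical answer is that Empirical Risk Minimization (ERM) succeeds with a sample of size $c_0(N_\Q(F,\sqrt\eps,c_1/\Gamma)+\Gamma^2\log(2/\delta))$; see \cite{BBM}. For finite $p$, the best estimate we know of is due to Mendelson.

\begin{framed}
\begin{Theorem} \label{thm:old} {\rm \cite{MenLp}}
Assume \eqref{eq:Lp} for some $p>4$. Set $\mathcal U=\{F\}$ if $F$ is convex, and $\mathcal U=\{U: f^*\in U\subset (F+F)/2\}$ otherwise. Suppose that
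$$
N\geq c_0\Big(\sup_{U\in\mathcal U}\max\big\{N_\Q(U,\sqrt\eps,c_1/\Gamma),\,N_\M(U,\sqrt\eps,c_2)\big\}+\Gamma^2\log(2/\delta)\Big).
$$
Then a procedure that is given $\eps,\delta,M,p$ and an uncorrupted sample attains $\E\cL_{\hat f}\leq c_3\eps$ with probability at least $1-\delta$. For convex $F$ it is proper.
\end{Theorem}
\end{framed}

Whether this remains true for $2<p\leq4$ was left open in \cite{MenLp}. We show that it does. We also show that the term $N_\M$, the supremum over $\mathcal U$ and the inputs $\eps,M,p$ can all be dropped, and that $N_\Q$ can be replaced by a smaller quantity.

\subsection{The limitations of the known estimates}
The proof of Theorem \ref{thm:old} uses the variance of $\xi\cdot(f-f^*)(X)$, and that variance may be infinite when $p<4$. But even for $p>4$ the complexity terms can be much too large. One reason is the passage to $(F+F)/2$.

\begin{Example} \label{ex:sum}
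Let $(h_j)_{j\geq1}$ be the Rademacher functions on $[0,1]$, let $M=2$, $Y=0$, $\eps\leq1$, and
$$
F=\{0,-1\}\cup\{1+h_j/(2\Gamma): j\geq1\}.
$$
Nonzero members of $F$ have $L_2$ norm at least $1$, so the average in the definition of $N_\Q$ is at most $r(N^{-1/2}+1/(2\Gamma))$. Hence $N_\Q(F,\sqrt\eps,1/\Gamma)\leq\lceil4\Gamma^2\rceil$. On the other hand, $U=(F+F)/2$ contains the functions $h_j/(4\Gamma)\in\sqrt\eps D$, and almost surely some $h_j$ matches all $N$ signs. Thus $N_\Q(U,\sqrt\eps,c_1/\Gamma)=\infty$ once $\sqrt\eps<1/(4c_1)$.
\end{Example}

A second reason is that Rademacher averages are themselves sensitive to outliers.

\begin{Example} \label{ex:spike}
Let $p<\infty$, let $\mu$ be uniform on $\{1,\ldots,n\}$, $Y=0$ and $F=\{0\}\cup\{Mn^{1/p}\IND_{\{j\}}: j\leq n\}$. For large $n$ one has $F\subset\sqrt\eps D$, and the choice $j=X_1$ shows that $N_\Q(F,\sqrt\eps,\kappa)\geq Mn^{1/p}/(\kappa\sqrt\eps)$. So for finite classes the estimate in Theorem \ref{thm:old} can grow polynomially with $|F|$. We shall see that $\log|F|$ is the correct dependence.
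\end{Example}

Other results on heavy-tailed learning rest on assumptions that \eqref{eq:Lp} does not provide. The median-of-means procedures of \cite{LM,LL,MenUn} require a small-ball condition, a uniform integrability condition or a norm equivalence for differences of class members. Oliveira and Resende \cite{OR} use trimmed means with a trimming level that depends only on the confidence and the corruption, as ours will, but their class is convex and satisfies an $L_1$--$L_2$ equivalence. The recent gaussian-type bounds of Bartl and Mendelson \cite{BM} and Mendelson \cite{Men26} assume an $L_4$--$L_2$ equivalence and access to approximate $L_2$ distances. When such assumptions hold, those results can be sharper than the ones presented here.

For non-convex classes, Audibert's star estimator \cite{Aud07} and related procedures were studied through offset Rademacher complexities in \cite{LRS,KRV}. The exponential tail bounds of \cite{KRV} are for the bounded case, and in both papers the complexity is that of a set of combinations of members of $F$, rather than of $F$ itself.

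\subsection{The main result}
Let $T_K(t)=\max\{-K,\min\{t,K\}\}$ denote clipping at level $K$. For a class $H$ and $s>0$ set
$$
\Rad(H)=\E\sup_{h\in H}\frac1N\sum_{i=1}^N\sigma_ih(Z_i) \qquad {\rm and} \qquad V_s=(F-f^*)\cap sD.
$$
Our complexity parameter is
$$
N_\T(F,r,\kappa,K)=\min\big\{N: \Rad(T_KV_s)\leq\kappa s \ \ {\rm for \ every} \ s\geq r\big\}.
$$
Since $(r/s)V_s\subset F_{f^*,r}$ for $s\geq r$, the contraction inequality (recalled in Section \ref{sec:uniform}) gives
\begin{equation} \label{eq:TQ}
N_\T(F,r,\kappa,K)\leq N_\Q(F,r,\kappa) \quad {\rm for \ every} \ K>0.
\end{equation}
All the Rademacher averages above are non-increasing in $N$, because a mean of $N+1$ terms is the average of its leave-one-out means. Therefore, the conditions defining $N_\Q$, $N_\M$ and $N_\T$ persist for larger samples.

In Section \ref{sec:procedure} we define, for each integer $k\geq0$, a procedure $\hat f_k$ whose only inputs are $F$, $k$ and the observed sample. Its output is the midpoint of two members of $F$, so it is proper when $F$ is convex.

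\begin{framed}
\begin{Theorem} \label{thm:main}
There is an absolute constant $c$ with the following property. Let $0<\delta<1$, let $m\geq0$ be an integer and set $k=m+\lceil\log(2/\delta)\rceil$. Let $2<p\leq\infty$, and let $(F,X,Y)$ be any triplet that satisfies \eqref{eq:Lp}. If $\eps>0$ and
\begin{equation} \label{eq:main}
N\geq\max\left\{N_\T\big(F,\sqrt\eps,1/\Gamma,4\Gamma\sqrt\eps\big),\ \Gamma^2k\right\},
\end{equation}
then with probability at least $1-\delta$, for every $m$-corrupted sample,
$$
\E\cL_{\hat f_k}\leq c\eps.
$$
In particular, when $m=0$ it suffices that $N\geq\max\{N_\Q(F,\sqrt\eps,1/\Gamma),\,2\Gamma^2\log(2/\delta)\}$.
\end{Theorem}
\end{framed}

Thus the classical estimate for convex subsets of $L_\infty$ holds for every class and every $p>2$, and only the exponent in $\Gamma$ changes. The constant does not deteriorate as $p\to2$, and one procedure serves all values of $p$, $M$ and $\eps$.

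Theorem \ref{thm:main} is a special case of a statement that requires only second moments. Measure the tails of the triplet by
$$
\tau(K)=\sup\left\{\E w^2\IND_{\{|w|>K\}}: \ w\in(F-f^*)\cup\{2\xi\}\right\}.
$$

\begin{Theorem} \label{thm:general}
Let $F\subset L_2(\mu)$ and $Y\in L_2$. Let $K,r>0$ satisfy
\begin{equation} \label{eq:fixed}
K\,\Rad(T_KV_s)\leq rs \quad {\rm for \ every} \ s\geq r.
\end{equation}
Then for integers $0\leq m\leq k$ and $0<\delta<1$, with probability at least $1-\delta$, for every $m$-corrupted sample,
$$
\E\cL_{\hat f_k}\lesssim r^2+K^2\,\frac{k+\log(2/\delta)}{N}+\left(\frac2\delta\right)^{\frac{1}{k-m+1}}\tau(K).
$$
\end{Theorem}

The next corollary covers finite classes ($d=0$), subsets of finite-dimensional spaces ($n=1$) and sparse linear classes.

\begin{Corollary} \label{cor:finite}
Let $F\subset L_2(\mu)$ be contained in a union of $n$ affine subspaces of dimension at most $d$, and let $Y\in L_2$. Take $k$ as in Theorem \ref{thm:main} and put $t=(d+\log n+k)/N$. With probability at least $1-\delta$, for every $m$-corrupted sample,
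$$
\E\cL_{\hat f_k}\lesssim\inf_{K>0}\big(K^2t+\tau(K)\big).
$$
Under \eqref{eq:Lp}, the infimum is at most $32M^2t^{1-2/p}$.
\end{Corollary}

These estimates cannot be improved in the minimax sense, and the confidence level cannot be removed from the input.

\begin{Theorem} \label{thm:lower}
\mbox{}
\begin{description}
\item{$(1)$} Let $2<p\leq\infty$, $0<\eps\leq M^2$ and $d\in\mathbb N$. There are a space $(\Omega,\mu)$ and a class $F$ of $2^d$ functions in a $d$-dimensional subspace, with
$$
\sup_{f\in F}\|f\|_{L_p}\leq M \quad {\rm and} \quad \E\sup_{f,g\in F}|f-g|(X)\leq\sqrt\eps/\Gamma,
$$
that have the following property. If $0<\delta<1/4$ and $N\leq\Gamma^2(d+m+\log(1/\delta))$, then for any procedure there are a target $Y=f(X)$, $f\in F$, and a way of corrupting at most $m$ points, for which $Pr(\E\cL_{\hat f}\geq\eps/100)>\delta$. The same is true for ${\rm conv}(F)$.
\item{$(2)$} Let $2<p<\infty$ and $C>0$, and let $F$ consist of the constants in $[0,1]$. If $N$ is large enough, no procedure satisfies, simultaneously for all $Y\in L_p$ and all $0<\delta<1$,
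$$
Pr\Big(\E\cL_{\hat f}\leq C\max\{1,\|Y\|_{L_p}^2\}\Big(\frac{\log(2/\delta)}{N}\Big)^{1-2/p}\Big)\geq1-\delta.
$$
\end{description}
\end{Theorem}

Part $(1)$ matches the rate $M^2t^{1-2/p}$ of Corollary \ref{cor:finite} for $t\leq1$, as well as the term $\Gamma^2k$ in \eqref{eq:main}. It also shows that the level $1/\Gamma$ is critical. Indeed, apply it with $101c\eps$ in place of a small $\eps$. For some $A=A(p,c)$ the resulting classes have $N_\Q(F,\sqrt\eps,A/\Gamma)=1$ for all $d$, yet the sample size needed for accuracy $c\eps$ tends to infinity with $d$.

In particular, nothing happens at $p=4$. A transition does appear when the target has fewer moments than the class. For $1<q<p\leq\infty$ with $1/p+1/q<1$, set
$$
\gamma_1=1+\frac{2/q}{1-2/p}, \qquad \gamma_2=\frac{1}{1-1/p-1/q}, \qquad
\gamma=\begin{cases}\gamma_1 & {\rm if} \ 1/p+1/q\leq1/2,\\ \gamma_2 & {\rm otherwise}.\end{cases}
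$$
Since $Y$ may now have infinite variance, $f^*$ is understood as a minimizer of $\E(f^2-2fY)$. The excess loss is integrable by H\"older's inequality.

\begin{Theorem} \label{thm:pq}
Let $p,q$ be as above, $\sup_{f\in F}\|f\|_{L_p}\leq M$, $\|Y\|_{L_q}\leq M$ and $0<\eps\leq M^2/2$. Put $\kappa=(\eps/M^2)^{1/2+\gamma_2/p}$. There is a procedure, which is given $\eps,M,p,q$ and an uncorrupted sample, such that $\E\cL_{\hat f}\lesssim\eps$ with probability at least $1-\delta$ whenever
$$
N\geq\max\left\{N_\Q(F,\sqrt\eps,\kappa),\ N_\M(F,\sqrt\eps,1),\ (M^2/\eps)^\gamma\log(2/\delta)\right\}.
$$
Conversely, there is such a class, consisting of two functions, for which ensuring $Pr(\E\cL_{\hat f}<\eps)\geq1-\delta$ for all such targets requires $N\geq\frac14(M^2/\eps)^\gamma\log(1/(4\delta))$.
\end{Theorem}

The optimal exponent therefore changes its form along the line $1/p+1/q=1/2$. That line meets the diagonal $q=p$ at $p=4$, but on the diagonal both formulas reduce to $p/(p-2)$. For finite classes with $p=\infty$ and $q\geq2$, the exponent $1+2/q$ goes back to \cite{JRT,Aud09}. In Theorem \ref{thm:pq} we claim optimality only for the last of the three terms, and the procedure need not be proper.

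\section{The procedure} \label{sec:procedure}
For a nonnegative function $w$ on $\Omega\times\R$ and an integer $j\geq0$ let
$$
P_jw=\frac1N\min_{|J|\leq j}\sum_{i\notin J}w(Z_i);
$$
that is, the $j$ largest values are discarded. We write $P_0$ for the empirical mean of signed functions as well. Let $\tilde P_j$ be the same functional computed on the observed sample $(\tilde Z_i)_{i=1}^N$.

Consider the positive definite quadratic form
\begin{equation} \label{eq:Q}
Q(a,b)=\frac{a^2+b^2}{2}-\frac{(a-b)^2}{8}=\Big(\frac{a+b}{2}\Big)^2+\frac{(a-b)^2}{8}=\frac{a^2+b^2}{4}+\frac{(a+b)^2}{8},
\end{equation}
and assign to a pair $g,h\in F$ the nonnegative loss
$$
\Phi_{g,h}=Q(g-Y,h-Y)=\frac{\ell_g+\ell_h}{2}-\frac{(g-h)^2}{8}.
$$

\begin{framed}
\begin{description}
\item{$(1)$} Choose $\hat g\in{\rm argmin}_{g\in F}\,\tilde P_k\ell_g$.
\item{$(2)$} Using the same sample, choose $\hat h\in{\rm argmin}_{h\in F}\,\tilde P_{2k}\Phi_{\hat g,h}$.
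\item{$(3)$} Return $\hat f_k=(\hat g+\hat h)/2$.
\end{description}
\end{framed}

Ties are broken arbitrarily. We assume that the minima are attained. If each is attained only up to an error $\eta$, the proof goes through with $3\eta/2$ added to the excess risk.

\begin{Remark}
Step $(1)$ is Rousseeuw's least trimmed squares \cite{Rou}. The two-step structure comes from the star estimator \cite{Aud07}, midpoints were used in \cite{MenUn,KRV}, and $\Phi$ is the $Q$-aggregation criterion \cite{DRZ,LR} for two equally weighted functions. Comparing a trimmed mean with a clipped mean, at a level that appears only in the proof, is an idea used in \cite{LMtrim,OR}.
\end{Remark}

The procedure works because a large value of $\ell_f$ can only make $f$ look worse. The only harmful outliers are therefore those of $\ell_{f^*}=\xi^2$. That is a single random variable, and trimming about $\log(2/\delta)$ points controls it, however rich $F$ is. Step $(2)$ trims twice as many points so that the pair $(\hat g,f^*)$ can discard the outliers of both of its members.

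\subsection{Properties of trimmed means}
The functional $P_j$ is monotone and positively homogeneous. For nonnegative $v,w$,
\begin{equation} \label{eq:sub}
P_jv+P_jw\leq P_j(v+w) \qquad {\rm and} \qquad P_{i+j}(v+w)\leq P_iv+P_jw.
\end{equation}
The first inequality holds because a minimum of sums is at least the sum of the minima, and the second follows by discarding the union of the two optimal sets. The same is true for $\tilde P_j$. Clearly,
\begin{equation} \label{eq:bounded}
P_0w\leq P_jw+\frac jN\sup w.
\end{equation}
Finally, adding the corrupted indices to the discarded set gives, for any $m$-corrupted sample,
\begin{equation} \label{eq:corrupt}
P_{j+m}w\leq\tilde P_jw \qquad {\rm and} \qquad \tilde P_{j+m}w\leq P_jw.
\end{equation}

The following deterministic inequality is all that we need to know about the procedure.

\begin{Lemma} \label{lemma:basic}
If $m\leq k$, then for every $m$-corrupted sample,
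$$
P_{2k+m}\Phi_{\hat g,\hat h}+\frac18P_{2k+m}(\hat g-f^*)^2\leq P_{k-m}\xi^2.
$$
\end{Lemma}

\proof Use, in this order, the choice of $\hat h$, the two parts of \eqref{eq:sub} and the choice of $\hat g$:
\begin{align*}
\tilde P_{2k}\Phi_{\hat g,\hat h}+\frac18\tilde P_{2k}(\hat g-f^*)^2
&\leq\tilde P_{2k}\Phi_{\hat g,f^*}+\frac18\tilde P_{2k}(\hat g-f^*)^2
\leq\tilde P_{2k}\Big(\frac{\ell_{\hat g}+\xi^2}{2}\Big)\\
&\leq\frac12\tilde P_k\ell_{\hat g}+\frac12\tilde P_k\xi^2\leq\tilde P_k\xi^2.
\end{align*}
Now apply \eqref{eq:corrupt} to both ends.
\endproof

\subsection{Properties of the sample}
Fix $K>0$; this level is not known to the procedure. Put
$$
\zeta=\xi\IND_{\{|\xi|\leq K/2\}}, \qquad W=\xi^2\IND_{\{|\xi|>K/2\}}, \qquad u_f=T_K(f-f^*),
$$
so that $\xi^2=\zeta^2+W$ and $\E W\leq\tau(K)$. For $g,h\in F$ define
\begin{equation} \label{eq:G}
G_{g,h}=\zeta(u_g+u_h)+Q(u_g,u_h)+\frac{u_g^2}{8}
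\end{equation}
and $s(g,h)=\max\{\|g-f^*\|_{L_2},\|h-f^*\|_{L_2}\}$.

\begin{Definition}
The uncorrupted sample $(Z_i)_{i=1}^N$ is \emph{$\Delta$-regular} if
\begin{align*}
(\clubsuit) \quad & P_{k-m}W\leq\Delta, \quad {\rm and}\\
(\diamondsuit) \quad & \E G_{g,h}-P_0G_{g,h}\leq\frac{s^2(g,h)}{16}+\Delta \quad {\rm for \ all} \ g,h\in F.
\end{align*}
\end{Definition}

\begin{Theorem} \label{thm:regular}
Let $m\leq k$. If the sample is $\Delta$-regular, then for each of its $m$-corrupted versions,
$$
\E\cL_{\hat f_k}\leq6\Delta+\frac{8kK^2}{N}+7\tau(K).
$$
\end{Theorem}

The proof uses two facts on clipping. The first says that clipping does not increase the loss of a pair unless the noise is large.

\begin{Lemma} \label{lemma:pointwise}
Let $\Psi_{g,h}=Q(\zeta+u_g,\zeta+u_h)$. Then, pointwise, $0\leq\Psi_{g,h}\leq9K^2/4$ and $\Psi_{g,h}\leq\Phi_{g,h}+4W$.
\end{Lemma}

\proof The first claim follows from $0\leq Q(a,b)\leq\max\{a^2,b^2\}$. For the same reason, if $|\xi|>K/2$ then $\Psi_{g,h}=Q(u_g,u_h)\leq K^2\leq4W$.

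Suppose that $|\xi|\leq K/2$, and set $(a,b)=(g-Y,h-Y)$ and $(a',b')=(\xi+u_g,\xi+u_h)$. Since $Q$ is convex, it lies above its tangent plane at $(a',b')$:
$$
Q(a,b)-Q(a',b')\geq\Big(\xi+\frac{3u_g+u_h}{4}\Big)(a-a')+\Big(\xi+\frac{u_g+3u_h}{4}\Big)(b-b').
$$
Here $a-a'=(g-f^*)-u_g$. If this is positive then $u_g=K$, and its coefficient is at least $-K/2+(3K-K)/4=0$. If it is negative then $u_g=-K$, and its coefficient is at most $0$. So the first product is nonnegative, and by symmetry so is the second.
\endproof

The second fact controls the bias caused by clipping.

\begin{Lemma} \label{lemma:bias}
For all $g,h\in F$,
$$
\E\cL_{(g+h)/2}\leq\E G_{g,h}-\frac{s^2(g,h)}{16}+7\tau(K).
$$
\end{Lemma}

\proof Let $\bar u=(u_g+u_h)/2$ and $\bar v=(g+h)/2-f^*$. By \eqref{eq:Q},
\begin{equation} \label{eq:G-lower}
G_{g,h}=2\zeta\bar u+\bar u^2+\frac{(u_g-u_h)^2+u_g^2}{8}\geq2\zeta\bar u+\bar u^2+\frac{\max\{u_g^2,u_h^2\}}{16}.
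\end{equation}
Since $\E u_f^2\geq\|f-f^*\|_{L_2}^2-\tau(K)$ for $f\in F$, the last term has mean at least $(s^2(g,h)-\tau(K))/16$.

Next, let $H=\max\{2|\xi|,|g-f^*|,|h-f^*|\}$. On $\{H\leq K\}$ the excess loss $\cL_{(g+h)/2}=2\xi\bar v+\bar v^2$ equals $2\zeta\bar u+\bar u^2$. Everywhere, $2\xi\bar v+\bar v^2\leq2H^2$ and $2\zeta\bar u+\bar u^2\geq-\zeta^2\geq-H^2/4$. Therefore
$$
\E\cL_{(g+h)/2}-\E(2\zeta\bar u+\bar u^2)\leq\frac94\E H^2\IND_{\{H>K\}}\leq\frac{27}{4}\tau(K).
$$
The claim follows, as $27/4+1/16\leq7$.
\endproof

\noindent{\bf Proof of Theorem \ref{thm:regular}.} Write $G,\Phi,\Psi$ for the functions associated with $(\hat g,\hat h)$. Expanding $Q$ shows that $G=\Psi+u_{\hat g}^2/8-\zeta^2$. By \eqref{eq:bounded}, Lemma \ref{lemma:pointwise} and \eqref{eq:sub},
$$
P_0\Psi\leq P_{3k}\Psi+\frac{27kK^2}{4N}\leq P_{2k+m}\Phi+4P_{k-m}W+\frac{27kK^2}{4N}.
$$
Similarly, $P_0u_{\hat g}^2\leq P_{2k+m}(\hat g-f^*)^2+3kK^2/N$. Combining these with Lemma \ref{lemma:basic},
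$$
P_0G\leq P_{k-m}\xi^2-P_0\zeta^2+4P_{k-m}W+\frac{8kK^2}{N}.
$$
By \eqref{eq:sub}, $P_{k-m}\xi^2\leq P_0\zeta^2+P_{k-m}W$, and so $(\clubsuit)$ gives $P_0G\leq5\Delta+8kK^2/N$. Finally, Lemma \ref{lemma:bias} and $(\diamondsuit)$ imply that $\E\cL_{\hat f_k}\leq P_0G+\Delta+7\tau(K)$.
\endproof

\section{Towards $(\clubsuit)$: A single random variable}
Each discarded point gives a nonnegative sum one more moment. Estimates of this kind are classical (see \cite[Chapter 6]{LT}), and the form we need has a short proof.

\begin{Lemma} \label{lemma:trim}
If $W\geq0$ is integrable and $j\geq0$ is an integer, then $\E(P_jW)^{j+1}\leq(\E W)^{j+1}$.
\end{Lemma}

\proof One may assume that $j<N$, since otherwise $P_jW=0$. Let
$$
S=\sum W(Z_{i_0})W(Z_{i_1})\cdots W(Z_{i_j}),
$$
where the sum runs over ordered $(j+1)$-tuples of distinct indices. By independence, $\E S\leq(N\E W)^{j+1}$. When $i_0,\ldots,i_{j-1}$ are fixed, the sum of $W(Z_{i_j})$ over the admissible $i_j$ omits $j$ terms, and so it is at least $NP_jW$. Summing next over $i_{j-1}$, and so on, gives $S\geq(NP_jW)^{j+1}$.
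\endproof

Apply the lemma with $j=k-m$. By Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation} \label{eq:club}
P_{k-m}W\leq(2/\delta)^{1/(k-m+1)}\,\tau(K).
\end{equation}

\section{Towards $(\diamondsuit)$: A uniform estimate} \label{sec:uniform}
The functions $G_{g,h}$ are bounded, so two standard tools apply. The first is the \emph{contraction inequality} \cite{LT}, in its form without absolute values \cite{MZ}: if $A\subset\R^N$ and $\phi_1,\ldots,\phi_N$ are $\lambda$-Lipschitz, then
$$
\E\sup_{a\in A}\sum_{i=1}^N\sigma_i\phi_i(a_i)\leq\lambda\,\E\sup_{a\in A}\sum_{i=1}^N\sigma_ia_i.
$$
The second is \emph{Talagrand's inequality}, in the form of \cite[Theorem 2.1]{BBM}: if $|G|\leq B$ and ${\rm Var}(G)\leq v$ for all $G\in\cG$, then for $y>0$, with probability at least $1-e^{-y}$,
\begin{equation} \label{eq:talagrand}
\sup_{G\in\cG}(\E G-P_0G)\leq4\Rad(\cG)+\sqrt{\frac{2vy}{N}}+\frac{3By}{N}.
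\end{equation}
The usual peeling argument leads to the following estimate.

\begin{Lemma} \label{lemma:peel}
Let $(\cG_s)_{s>0}$ be an increasing family of classes and let $B,r>0$. Assume that for every $s\geq r$ one has $\Rad(\cG_s)\leq rs$, and that each $G\in\cG_s$ satisfies $|G|\leq B$ and $\E G^2\leq Bs^2$. Then with probability at least $1-\delta/2$, for all $s>0$ and $G\in\cG_s$,
$$
\E G-P_0G\leq\frac{s^2}{16}+c\Big(r^2+\frac{B\log(2/\delta)}{N}\Big).
$$
\end{Lemma}

\proof Set $x=\log(2/\delta)$, $\rho=10^3(r^2+Bx/N)^{1/2}$ and $s_j=2^j\rho$ for $j\geq1$. Apply \eqref{eq:talagrand} to $\cG_{s_j}$ with $y=4^jx$. Since $r\leq10^{-3}s_j$ and $By/N\leq10^{-6}s_j^2$,
$$
\sup_{G\in\cG_{s_j}}(\E G-P_0G)\leq\big(4\cdot10^{-3}+\sqrt2\cdot10^{-3}+3\cdot10^{-6}\big)s_j^2\leq\frac{s_j^2}{64}.
$$
As $e^{-x}\leq1/2$, the probability that this fails for some $j$ is at most $\sum_{j\geq1}e^{-4^jx}\leq e^{-x}=\delta/2$. Given $s>0$, take the smallest $j\geq1$ with $s\leq s_j$. Then $s_j\leq2\max\{s,\rho\}$, and hence $s_j^2/64\leq(s^2+\rho^2)/16$.
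\endproof

\begin{Corollary} \label{cor:diamond}
Under \eqref{eq:fixed}, with probability at least $1-\delta/2$, $(\diamondsuit)$ holds for $\Delta=c(r^2+K^2\log(2/\delta)/N)$.
\end{Corollary}

\proof Let $\cG_s=\{G_{g,h}: s(g,h)\leq s\}$. By the last expression in \eqref{eq:Q},
\begin{equation} \label{eq:split}
G_{g,h}=\Big(\zeta u_g+\frac38u_g^2\Big)+\Big(\zeta u_h+\frac14u_h^2\Big)+\frac18(u_g+u_h)^2.
\end{equation}
Since $|\zeta|\leq K/2$ and $|u_g|,|u_h|\leq K$, it follows that $|G_{g,h}|\leq\frac98K(|u_g|+|u_h|)$. Thus $|G|\leq6K^2$ and $\E G^2\leq6K^2s^2$ on $\cG_s$.

On the relevant ranges, the three terms in \eqref{eq:split} are Lipschitz functions of $u_g$, $u_h$ and $u_g+u_h$, with constants $5K/4$, $K$ and $K/2$. Applying the contraction inequality to each term, conditionally on the sample,
$$
\Rad(\cG_s)\leq\Big(\frac{5K}{4}+K+2\cdot\frac K2\Big)\Rad(T_KV_s)\leq4rs \quad {\rm for} \ s\geq r.
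$$
Now use Lemma \ref{lemma:peel} with $B=6K^2$ and with $4r$ in place of $r$.
\endproof

Note that $g$ and $h$ are each localized around $f^*$, which is more than localizing their midpoint. This is why the cancellations of Example \ref{ex:sum} do no harm.

\section{The proof of Theorem \ref{thm:main}}
\noindent{\bf Proof of Theorem \ref{thm:general}.} By \eqref{eq:club} and Corollary \ref{cor:diamond}, with probability at least $1-\delta$ the sample is $\Delta$-regular for
$$
\Delta=c\Big(r^2+\frac{K^2\log(2/\delta)}{N}\Big)+(2/\delta)^{1/(k-m+1)}\tau(K).
$$
The claim follows from Theorem \ref{thm:regular}.
\endproof

\noindent{\bf Proof of Theorem \ref{thm:main}.} Under \eqref{eq:Lp}, every $w\in(F-f^*)\cup\{2\xi\}$ has $\|w\|_{L_p}\leq4M$. Therefore
\begin{equation} \label{eq:tau}
\tau(K)\leq(4M)^pK^{2-p} \ \ {\rm if} \ p<\infty, \qquad {\rm and} \qquad \tau(4M)=0 \ \ {\rm if} \ p=\infty.
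\end{equation}
Take $K=4\Gamma\sqrt\eps$, for which \eqref{eq:tau} gives $\tau(K)\leq16\eps$. By the first term in \eqref{eq:main}, $K\Rad(T_KV_s)\leq4\sqrt\eps s$ for $s\geq\sqrt\eps$, so \eqref{eq:fixed} holds with $r=4\sqrt\eps$. By the second term, $K^2(k+\log(2/\delta))/N\leq32\eps$. Finally, $(2/\delta)^{1/(k-m+1)}\leq e$, and Theorem \ref{thm:general} yields $\E\cL_{\hat f_k}\lesssim\eps$. The last assertion follows from \eqref{eq:TQ}, because $k\leq2\log(2/\delta)$ when $m=0$.
\endproof

\noindent{\bf Proof of Corollary \ref{cor:finite}.} The set $V_s$ is covered by $n$ sets of the form $E\cap sD$, where $E$ is a linear space of dimension at most $d+1$. By contraction, and the Cauchy--Schwarz inequality in an orthonormal basis of $E$, one has $\Rad(T_K(E\cap sD))\leq s\sqrt{(d+1)/N}$.

Apply \eqref{eq:talagrand} to the centred functions $(\sigma,x)\mapsto-\sigma T_K(v(x))$, $v\in E\cap sD$, and take a union bound over the $n$ spaces. With probability at least $1-e^{-y}$,
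$$
\sup_{v\in V_s}\frac1N\sum_{i=1}^N\sigma_iT_K(v(X_i))\leq4s\sqrt{\frac{d+1}{N}}+s\sqrt{\frac{2(y+\log n)}{N}}+\frac{3K(y+\log n)}{N}.
$$
Integrating this tail and using $k\geq1$ gives $\Rad(T_KV_s)\lesssim s\sqrt t+Kt$. Hence \eqref{eq:fixed} holds for every $K$ with $r=cK\sqrt t$, and the first claim follows from Theorem \ref{thm:general} by optimizing over the deterministic level $K$. For the second, take $K=4Mt^{-1/p}$ in \eqref{eq:tau}.
\endproof

\begin{Remark}
The minimality of $f^*$ was never used. The results proved in this section therefore remain true if $f^*$ is replaced throughout by any fixed member of $F$.
\end{Remark}

\begin{Remark}
Let $F$ be convex and $k=m=0$. Then $\hat g$ is an empirical risk minimizer and $P_0\ell_h-P_0\ell_{\hat g}\geq P_0(h-\hat g)^2$ for all $h\in F$, so one may take $\hat h=\hat g$. Under \eqref{eq:Lp}, Theorem \ref{thm:general} thus shows that ERM has excess risk $\lesssim\eps/\delta$ with probability at least $1-\delta$, once $N\geq\max\{N_\Q(F,\sqrt\eps,1/\Gamma),\Gamma^2\}$. At a constant confidence level, no trimming is needed.
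\end{Remark}

\section{Lower bounds: The proof of Theorem \ref{thm:lower}}
\noindent{\bf Proof of part $(1)$.} We use the standard construction in which all the information sits on a set of small measure. Let $a=1/(12\Gamma^2)\leq1/12$ and $b=\Gamma\sqrt\eps$. On $\Omega=\{0,1,\ldots,d\}$ set $\mu(\{0\})=1-a$ and $\mu(\{j\})=a/d$ for $j\geq1$. For $\omega\in\{-1,1\}^d$ let $f_\omega(0)=0$ and $f_\omega(j)=b\omega_j$, and let $F$ consist of these functions. Then
$$
\|f_\omega\|_{L_p}\leq\Gamma^{1-2/p}\sqrt\eps=M, \qquad \|f_\omega\|_{L_2}^2=ab^2=\frac{\eps}{12}, \qquad \E\sup_{f,g\in F}|f-g|\leq2ab\leq\frac{\sqrt\eps}{\Gamma}.
$$
If $Y=f_\omega(X)$, the excess risk relative to either $F$ or ${\rm conv}(F)$ is $\|\hat f-f_\omega\|_{L_2}^2$. By the assumption on $N$, one of the numbers $d$, $\log(1/\delta)$ and $m$ is at least $4Na$.

Suppose that $d\geq4Na$, and choose $\omega$ uniformly at random. Each $j\geq1$ is absent from the sample with probability at least $1-Na/d\geq3/4$. Given a sample that misses $j$, the sign $\omega_j$ is still uniform, so $|\hat f(j)-b\omega_j|\geq b$ with conditional probability at least $1/2$. The proportion of indices $j\geq1$ that satisfy this inequality therefore has mean at least $3/8$, and so it is at least $1/8$ with probability at least $2/7>\delta$. On that event the excess risk is at least $ab^2/8=\eps/96$. Some fixed $\omega$ satisfies the same bound.

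In the two remaining cases, fix $\omega$ and consider the targets $\pm f_\omega(X)$. If $\log(1/\delta)\geq4Na$, then all sample points equal $(0,0)$ with probability $(1-a)^N\geq e^{-2Na}\geq\sqrt\delta$. If $m\geq4Na$, then with probability at least $3/4$ at most $m$ points differ from $(0,0)$, and these can be replaced by $(0,0)$. Any output on the all-zero sample has excess risk at least $\eps/12$ for one of the two targets. So, even if the procedure is randomized, one of the targets leads to this error with probability at least $\min\{\sqrt\delta/2,3/8\}>\delta$.
\endproof

\noindent{\bf Proof of part $(2)$.} The argument is in the spirit of the impossibility results for mean estimation in \cite{DLLO}. Let $\Omega$ be a single point and let $0<a\leq1/4$. Let $Y^{(1)}$ and $Y^{(0)}$ take the value $1/a$ with probabilities $a$ and $a^p$ respectively, and the value $0$ otherwise. Then
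$$
\E Y^{(1)}=1, \qquad \|Y^{(1)}\|_{L_p}\leq1/a, \qquad \E Y^{(0)}\leq1/4, \qquad \|Y^{(0)}\|_{L_p}=1,
$$
and in both cases the excess risk is $(\hat f-\E Y)^2$.

Assume that a procedure as in $(2)$ exists. If $N$ is large in terms of $a,p,C$, the guarantee for $\delta=1/2$ shows that $\{\hat f\geq3/4\}$ has probability at least $1/2$ under $Y^{(1)}$. Let $\beta>0$ be its probability under $Y^{(0)}$. The Kullback--Leibler divergence of the law of $Y^{(1)}$ from that of $Y^{(0)}$ is at most $(p-1)a\log(1/a)$, and by the data processing inequality,
$$
\tfrac12\log(1/\beta)\leq N(p-1)a\log(1/a)+\log2.
$$
Under $Y^{(0)}$ the excess risk is at least $1/4$ with probability at least $\beta$. The guarantee for $\delta=\beta/2$ therefore forces
$$
\frac14\leq C\Big(2(p-1)a\log(1/a)+\frac{4\log2}{N}\Big)^{1-2/p},
$$
which is false if $a$ is chosen small and then $N$ large.
\endproof

\section{Targets with fewer moments: The proof of Theorem \ref{thm:pq}}
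By homogeneity we may take $M=1$. Observe that $\gamma=\max\{\gamma_1,\gamma_2\}$, because
$$
\gamma_1-\gamma_2=\frac{(1/q-1/p)(1-2/p-2/q)}{(1-2/p)(1-1/p-1/q)}.
$$

\noindent{\bf Proof of the upper bound.} Set $t=\eps^{\gamma_2}$, $K=t^{-1/p}$ and $L=t^{-1/q}$. Then $K\leq L$, $KLt=\eps$ and $K\kappa=\sqrt\eps$. Write $f'=T_K(f)$, $f_0=T_K(f^*)$ and $Y'=T_L(Y)$. Run the procedure of Section \ref{sec:procedure} with $k=0$ on the class $\{f':f\in F\}$ and the sample $(X_i,Y_i')_{i=1}^N$. Its output is $\hat f=(\hat g'+\hat h')/2$ for some $\hat g,\hat h\in F$.

In this section, define $G_{g,h}$ by \eqref{eq:G} with $\zeta=f_0-Y'$ and $u_f=f'-f_0$, and let
$$
\cG_s=\{G_{g,h}: \|u_g\|_{L_2},\|u_h\|_{L_2}\leq s\}.
$$
Lemma \ref{lemma:basic}, applied with $f_0$ in place of $f^*$, says that $P_0G_{\hat g,\hat h}\leq0$.

The event $A=\{|f^*(X)|>K\}\cup\{|Y|>L\}$ has probability at most $2t$. By H\"older's inequality, $\E|fY|\IND_A\leq(2t)^{1/\gamma_2}\leq2\eps$ whenever $\|f\|_{L_p}\leq1$. Using this for $\hat f$ and for $f^*$, together with $f_0^2\leq(f^*)^2$ and then \eqref{eq:G-lower}, gives
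\begin{align} \label{eq:pq-bias}
\E\cL_{\hat f}&\leq\E(\hat f^2-2\hat fY')-\E(f_0^2-2f_0Y')+8\eps \nonumber\\
&\leq\E G_{\hat g,\hat h}-\frac{1}{16}\max\{\|u_{\hat g}\|_{L_2}^2,\|u_{\hat h}\|_{L_2}^2\}+8\eps.
\end{align}
Put $b=\eps^{1-\gamma}$, so that $b\log(2/\delta)/N\leq\eps$. In view of \eqref{eq:pq-bias}, it suffices to verify the assumptions of Lemma \ref{lemma:peel} with $B=cb$ and $r=c\sqrt\eps$. Fix $s\geq\sqrt\eps$.

\vskip0.2cm
\noindent\emph{Size and variance.} For $G_{g,h}\in\cG_s$ let $H=(|\zeta|+|u_g|+|u_h|)/6$ and $U=(|u_g|+|u_h|)/4$. Then $|G_{g,h}|\leq24HU$ and
$$
H\leq L, \qquad U\leq K, \qquad \|H\|_{L_q}\leq1, \qquad \|U\|_{L_p}\leq1, \qquad \|U\|_{L_2}\leq s.
$$
In particular, $HU\leq KL=\eps^{1-\gamma_2}\leq b$. If $1/p+1/q\leq1/2$, split according to whether $H^2\leq b$ and use the inequalities of H\"older and Markov:
$$
\E H^2U^2\leq bs^2+\big(b^{-q/2}\big)^{1-2/p-2/q}=bs^2+b\eps.
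$$
Otherwise, define $1<\nu<2$ by $1/\nu=1/p+1/q$. Then $\E(HU)^\nu\leq1$, and so $\E H^2U^2\leq(KL)^{2-\nu}=KL\eps\leq b\eps$. In both cases $\E G_{g,h}^2\lesssim bs^2$.

\vskip0.2cm
\noindent\emph{Complexity.} For $f\in F$ one has $\|f-f'\|_{L_2}^2\leq t^{1-2/p}\leq\eps$, so $\|u_f\|_{L_2}\leq s$ implies that $f-f^*\in V_{3s}$. At each point, $u_f$ is a $1$-Lipschitz function of $f-f^*$. By \eqref{eq:split} and contraction, the purely quadratic terms contribute to $\Rad(\cG_s)$ at most $cK\Rad(V_{3s})\leq3cK\kappa s=3c\sqrt\eps s$.

Outside $A$ one has $\zeta=\xi$, and so $\zeta u_f\IND_{A^c}$ is a $1$-Lipschitz function of $\xi(f-f^*)$. On $A$, $|\zeta u_f|\leq4KL$. As $N\geq N_\M(F,\sqrt\eps,1)$, each of the terms $\zeta u_g$ and $\zeta u_h$ contributes at most
$$
\Rad(\xi V_{3s})+4KL\,Pr(A)\leq3\sqrt\eps s+8\eps.
$$
Thus $\Rad(\cG_s)\lesssim\sqrt\eps s$, which completes the verification.
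\endproof

\noindent{\bf Proof of the lower bound.} If $1/p+1/q\leq1/2$, let $a=\eps^{1/(1-2/p)}$ and $\theta=a^{1/q-1/p}$. Otherwise, let $a=\eps^{\gamma_2}$ and $\theta=1$. In both cases,
$$
a^{1/q-1/p}\leq\theta\leq1, \qquad \theta a^{1-1/p-1/q}=\eps, \qquad a\theta^2=\eps^\gamma\leq1/2.
$$
Let $\Omega=\{0,1\}$, $\mu(\{1\})=a$ and $F=\{\pm a^{-1/p}\IND_{\{1\}}\}$. Consider two targets that vanish when $X=0$ and take the values $\pm a^{-1/q}$ when $X=1$, with conditional means $\theta a^{-1/q}$ and $-\theta a^{-1/q}$ respectively. Both satisfy the moment assumptions. For any function, the two excess risks add up to at least
$$
4\theta a^{1-1/p-1/q}-2a^{1-2/p}\geq2\eps,
$$
so one of them is at least $\eps$.

The Hellinger affinity of the two laws of $Z$ is $1-a+a\sqrt{1-\theta^2}\geq1-\eps^\gamma$. By Le Cam's inequality $\int\min\{dP,dP'\}\geq\frac12(\int\sqrt{dP\,dP'})^2$, applied to the two laws of the sample, the two probabilities of the event $\{\E\cL_{\hat f}\geq\eps\}$ add up to at least $\frac12(1-\eps^\gamma)^{2N}\geq\frac12\exp(-4N\eps^\gamma)$. If both are at most $\delta$, then $N\geq\frac14\eps^{-\gamma}\log(1/(4\delta))$.
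\endproof

\end{document}
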